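# When does the gap between two M-estimators reveal a non-Gaussian core?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drašković and Pascal showed that an M-estimator of scatter is very close to the sample covariance matrix (SCM) of the Gaussian cores of the data. This paper asks what the small remaining gap reveals when the cores are non-Gaussian in one unknown direction, with excess kurtosis $\kappa$. For $K$ samples in dimension $m$, we prove a sharp phase transition for the spectrum of one M-estimator relative to another, and we identify an optimal pair. Without textures, Tyler's estimator and the SCM reveal the direction exactly when $K$ exceeds $m^2/\kappa^2$. Student textures with $\nu$ degrees of freedom multiply the optimal threshold by $1+2m/\nu$. This loss can be avoided. The derivative of Tyler's fixed-point map has its transition at $m^2/\kappa^2$ for arbitrary textures, and above it the direction is recovered consistently.

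## I. Introduction

Robust array processing relies on the M-estimators of Maronna [2] and Tyler [3]. In [1], an elliptical observation is written as a random multiple of a Gaussian vector, its *core*, and M-estimators are compared with the SCM of the cores. For Tyler's estimator, the variance of the difference is about $m$ times smaller than that of either matrix. A gap with so little noise should be sensitive to departures from the model. We therefore ask how many samples it needs to expose a core that is not Gaussian, and whether unknown textures can conceal such a core.

Comparing two scatter matrices to find non-Gaussian directions is the principle of invariant coordinate selection [4] and of several source separation methods [5], [6]. Their theory mostly concerns a fixed dimension, where the best choice of the pair depends on the data. In high dimension, M-estimators are known to be close to an SCM in spectral norm [7], [8], but these bounds do not resolve individual eigenvalues of the gap.

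The closest results concern fourth-moment statistics of data without textures. Spectral methods find a hidden direction from about $m^2$ samples, up to unspecified constants or logarithms, and there is evidence that this order is computationally optimal [9]–[12]. Sharp thresholds for partial tracing and unfolding are known for a tensor observed in independent Gaussian noise [13]. We know of no sharp threshold for M-estimators, nor of any in the presence of textures.

We make three contributions. First, we establish a transition of Baik–Ben Arous–Péché type [14] for pairs of M-estimators, with the limits of the outlying eigenvalue and of its filter. Second, we bound the performance of these pairs by a Fisher information. In the Gaussian and Student models, Tyler's estimator paired with the maximum likelihood (ML) estimator attains the bound. Third, we construct a statistic from Tyler's equation that has the texture-free threshold whatever the textures are.

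Section II sets out the model, Section III states the results and Section IV evaluates some thresholds. Section V concludes, and the appendices contain the proofs.

*Notations.* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_p$ the $L^p$ norm of a random variable. $\mathcal H_0$ is the real space of traceless Hermitian $m\times m$ matrices, with $\langle B,B'\rangle=\operatorname{Tr}BB'$. The first basis vector is $e$. Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one. Constants $C$ do not depend on $m$.

## II. Problem formulation

### A. Cores with one non-Gaussian direction

We observe $K$ independent copies of
$$z=\sqrt\tau\,Ax,\qquad x=(s,n^T)^T,\qquad n\sim\mathbb CN(0,I_{m-1}).$$
The matrix $A$ is invertible and unknown. The texture $\tau>0$, the source $s$ and $n$ are independent. The law of $s$ is fixed and sub-Gaussian, with $\mathbb P(s=0)=0$ and $\mathbb E|s|^2=1$. We set
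$$\kappa=\mathbb E|s|^4-2\ge-1 .$$
For $s\sim\mathbb CN(0,1)$, this is the compound-Gaussian model of [1].

The quality of a filter $w$ is the squared correlation between $w^HAx$ and $s$:
$$\rho(w)=|w^HAe|^2/\|A^Hw\|^2\in[0,1].$$

### B. M-estimators

Given a positive, continuous and nondecreasing $\psi$, the M-estimator solves
$$\widehat M=\frac1K\sum_{k=1}^K\frac{\psi(t_k)}{t_k}z_kz_k^H,\qquad t_k=z_k^H\widehat M^{-1}z_k. \tag{1}$$
The SCM has $\psi(t)=t$ and Tyler's estimator has $\psi=m$. Replacing $\psi(t)$ by $\psi(\sigma t)$ only rescales $\widehat M$. As in [1], we use this freedom to impose $\mathbb E\psi(Q)=m$, where $Q=\tau\|x\|^2$.

### C. Asymptotic regime

Let $\delta=\delta_m\in[m^{-1/2},1]$ measure the spread of $\log Q$. The two main cases are $\delta=m^{-1/2}$ without textures and $\delta=1$ for a fixed texture law.

**(H1)** The variable $\xi=\delta^{-1}\log(Q/m)$ converges in law to a variable $\xi_\infty$ with density $f$, and $K/(m^3\delta^2)\to\alpha\in(0,\infty)$.

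**(H2)** Either the estimator is Tyler's, in which case we put $\epsilon=0$ and $h_m=h=0$, or
$$\psi(t)=m\big[1+\epsilon\,h_m\big(\delta^{-1}\log(t/m)\big)\big],\qquad 0<\epsilon=\epsilon_m\le C\delta,$$
with $h_m$ piecewise $C^1$ and the following properties.

- $h_m\to h$ locally uniformly. Outside a finite set, $h'$ is continuous and $h_m'\to h'$ locally uniformly.
- $\mathbb Eh'(\xi_\infty)>0$.
- $|h_m|+|h_m'|\le\Lambda$ for a function $\Lambda\ge1$ such that $\log\Lambda$ is Lipschitz and $\limsup_m\mathbb E\Lambda(\xi)^p<\infty$ for every $p$.

The normalization of $\psi$ reads $\mathbb Eh_m(\xi)=0$.

## III. Main contribution

### A. Pairs of M-estimators

Let $\widehat M_1,\widehat M_2$ satisfy (H2), with scales $\epsilon_1,\epsilon_2$ and limit functions $h_1,h_2$. Put $\epsilon_*=\max(\epsilon_1,\epsilon_2)>0$, suppose that $\epsilon_i/\epsilon_*\to\pi_i$, and define
$$h_*=\pi_1h_1-\pi_2h_2,\qquad \varsigma^2=\mathbb Eh_*(\xi_\infty)^2.$$
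We assume $\varsigma>0$, which means that the estimators differ at leading order. Let $\widehat M_1w_j=\lambda_j\widehat M_2w_j$, $j=1,\dots,m$, be the generalized eigendecomposition, and let $\bar\lambda$ be the mean of the $\lambda_j$.

**Theorem III.1.** *Under (H1) and these assumptions, set*
$$\ell_j=\frac1{\epsilon_*\varsigma}\sqrt{\frac Km}\Big(\frac{\lambda_j}{\bar\lambda}-1\Big),\qquad \theta=\kappa\sqrt\alpha\;\frac{\mathbb Eh_*'(\xi_\infty)}{\varsigma}.$$
*The following limits hold in probability.*

1. *If $|\theta|\le1$, the set $\{\ell_j\}$ tends to $[-2,2]$ in Hausdorff distance, and $\max_j\rho(w_j)\to0$.*
2. *If $|\theta|>1$, one eigenvalue $\ell_j$ tends to $\theta+1/\theta$, and its filter satisfies $\rho(w_j)\to1-\theta^{-2}$. The other eigenvalues and filters behave as in case 1.*

**Remark III.1.** The first statement covers every filter. Below the threshold, no rule for selecting one invariant coordinate can succeed.

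*Proof sketch.* Each estimator is expanded around Tyler's. The leading term of the gap is a sum of independent matrices, whose mean is nearly of rank one and whose fluctuation is handled by the universality theorem of [15]. The main difficulty is that the weights use estimated Mahalanobis distances. When $K\asymp m^2$, the direct bound on this effect is as large as the leading term, and a decoupling argument is needed. The full proof is in Appendices A and B.

**Corollary III.1.** *Suppose that $f$ is absolutely continuous with $J=\int f'^2/f<\infty$. Then $\theta^2\le\kappa^2\alpha J$. For $\kappa\ne0$, equality holds if and only if $h_*$ is proportional to $f'/f$ almost surely. No pair covered by Theorem III.1 therefore has a threshold below*
$$K_c=\frac{m^3\delta^2}{\kappa^2J}. \tag{2}$$

*Proof.* Integration by parts gives $\mathbb Eh_*'(\xi_\infty)=-\int h_*f'$. Apply the Cauchy–Schwarz inequality. ∎

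Score functions play a similar role for spiked Wigner matrices [16]. Here the score singles out a familiar pair. If $f_m$ is the density of $\xi$ for Gaussian cores, the ML estimator of that elliptical model has exactly $\epsilon=1/(m\delta)$ and $h_m=-f_m'/f_m$. Paired with Tyler's estimator, it attains (2) whenever (H2) holds with the limit $-f'/f$.

### B. Particular cases

In these examples, the normalization of $\psi$ shifts the argument of $h_m$ by $o(1)$, which does not affect (H2).

*1) Tyler's estimator and the SCM.* Let $\tau=1$. Then $\delta=m^{-1/2}$, $\xi_\infty$ is standard normal and $\alpha=\lim K/m^2$. The SCM has $\epsilon=\delta$ and $h_m(x)=(e^{\delta x}-1)/\delta\to x$, with $\Lambda(x)=Ce^{2|x|}$. Taking Tyler's estimator as $\widehat M_1$ gives
$$\ell_j=\sqrt K(\lambda_j/\bar\lambda-1),\qquad\theta=-\kappa\sqrt\alpha .$$
This pair is optimal, and $K_c=m^2/\kappa^2$.

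*2) Student's M-estimator.* For $\psi(t)=(m+\nu/2)t/(\nu/2+t)$, one has
$$\epsilon=\frac{\delta\nu}{2m+\nu},\qquad h_m(x)=\frac{(m+\nu/2)(e^{\delta x}-1)}{\delta(\nu/2+me^{\delta x})}.$$
Let $\tau\sim\mathrm{IG}(\nu/2,\nu/2)$.

- If $\nu$ is fixed, take $\delta=1$ and $\Lambda(x)=C(1+e^{-x})$. Then $f(x)\propto\exp(-\frac\nu2(x+e^{-x}))$, $J=\nu/2$ and $h(x)=1-e^{-x}$.
- If $\nu\to\infty$, take $\delta^2=1/m+2/\nu$ and $\Lambda(x)=Ce^{2|x|}$. Then $\xi_\infty$ is standard normal and $h(x)=x$.

In both cases, Student's and Tyler's estimators form an optimal pair, and
$$K_c\sim\frac{m^2}{\kappa^2}\Big(1+\frac{2m}\nu\Big). \tag{3}$$

*3) Huber's M-estimator.* Let $\tau=1$, and clip $\psi$ at the $q$-quantile of the Gaussian distance, as in [1]. Let $x_q$ be the standard normal $q$-quantile and $v_q=\operatorname{Var}(\xi_\infty-x_q)_+$. Then $\epsilon=\delta$, and $h(x)$ is $\min(x,x_q)$ minus its mean. The threshold $m^2/\kappa^2$ is multiplied by
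$$\frac{v_q}{(1-q)^2}\ \text{ against the SCM},\qquad\frac{2q-1+v_q}{q^2}\ \text{ against Tyler's estimator}. \tag{4}$$

### C. Application to Tyler's fixed-point map

By (3), fixed Student textures raise the required sample size from order $m^2$ to order $m^3$. We now remove this cost.

Let $T$ be Tyler's estimator, $v_k=T^{-1/2}z_k/\|T^{-1/2}z_k\|$ and $\widehat\Phi_k=mv_kv_k^H-I$. Define a symmetric operator on $\mathcal H_0$ by
$$\mathcal L(B)=\frac1K\sum_k\langle\widehat\Phi_k,B\rangle\widehat\Phi_k .$$
Then $\mathcal L/m$ is the derivative, at its fixed point $I$, of Tyler's map $V\mapsto\frac mK\sum_kv_kv_k^H/(v_k^HV^{-1}v_k)$. It is a texture-invariant relative of the fourth-order operator of [17], and is closely tied to the expansion estimates of [18].

**Theorem III.2.** *Let the textures be arbitrary positive numbers, and let $m^2/K\to c\in(0,\infty)$. For $\kappa\neq0$, put $\lambda_*=(1+\kappa)(1+c/\kappa)$. The following limits hold in probability.*

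1. *The largest eigenvalue of $\mathcal L$ tends to $\lambda_*$ if $\kappa>\sqrt c$, and to $(1+\sqrt c)^2$ otherwise.*
2. *If $c<1$, the smallest eigenvalue tends to $\lambda_*$ if $\kappa<-\sqrt c$, and to $(1-\sqrt c)^2$ otherwise.*
3. *Suppose $\kappa^2>c$. Let $\widehat B$ be the eigenmatrix of the outlying eigenvalue, and $v$ an eigenvector of $\widehat B$ for its eigenvalue of largest modulus. Then $\rho(T^{-1/2}v)\to1$.*

*Proof.* See Appendix C. ∎

### D. Discussion

1. The quantity $\epsilon_*^2\varsigma^2$ is the analogue of the coefficient $\sigma_1$ of [1], and equals $1/m$ for Tyler's estimator and the SCM. It sets the width of the spectrum. The threshold depends only on the shape of $h_*$, so a very small gap can be optimally informative.
2. A pair of M-estimators sees the source through its small contribution to the Mahalanobis distance, which textures blur. The operator $\mathcal L$ uses only the angles between whitened observations.
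3. The spectrum of $\mathcal L$ has the same law under all centered complex elliptical distributions. Theorem III.2 thus gives a distribution-free test of the Gaussian-core model, consistent when $\kappa^2>c$. It also shows that on elliptical data, Tyler's iteration has local convergence factor $((1+\sqrt c)^2+o_P(1))/m$.
4. These thresholds belong to the stated procedures. We do not claim a lower bound for all algorithms.

## IV. Numerical values

The table evaluates (4) in units of $m^2/\kappa^2$. These are values of the limiting formulas, not simulation results.

| Pair | $q=0.5$ | $q=0.75$ | $q=0.95$ |
|---|---|---|---|
| Huber and SCM | 1.36 | 2.03 | 6.08 |
| Huber and Tyler | 1.36 | 1.11 | 1.01 |

With the tuning $q=0.95$ used in [1], Huber's estimator needs six times more samples when compared with the SCM than when compared with Tyler's estimator.

## V. Conclusions

The gap between two M-estimators exposes a non-Gaussian core above an explicit sample size. In the Gaussian and Student models, no admissible pair improves on Tyler's estimator and the ML estimator. Textures can make this sample size cubic in the dimension, while the derivative of Tyler's map retains the quadratic threshold. Several sources and the fluctuations at the threshold remain to be studied.

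## Appendix A. Preliminary estimates

By affine equivariance, we take $A=I$ throughout. Set $\eta=\sqrt{m/K}$. By (H1),
$$m\delta\eta\to\alpha^{-1/2},\qquad C^{-1}m^{-1}\le\eta\le Cm^{-1/2}\le C\delta .$$
Let $u=x/\|x\|$ and $\Phi=muu^H-I$. For $a\in\mathbb R^K$, let $\bar a$ be its mean, $|a|_K^2=K^{-1}\sum a_k^2$, and
$$F(a)=\frac1K\sum_ka_k\Phi_k,\qquad S(a)=\frac mK\sum_ka_ku_ku_k^H=\bar aI+F(a).$$
We use three elementary facts.

*Moments.* For traceless $B$, $\langle\Phi,B\rangle=m\,x^HBx/\|x\|^2$. Gaussian moment bounds give, for every Hermitian $B$ and large $m$,
$$\|\langle\Phi,B\rangle\|_p\le C_p\|B\|_F. \tag{5}$$
In particular, $\|\mathbb E[b\Phi]\|\le C\|b\|_2$ for any scalar variable $b$.

*Symmetry.* Under the unitary matrices fixing $e$, $\mathcal H_0$ splits into three inequivalent irreducible subspaces. They are the line spanned by $P=(ee^H-I/m)/\sqrt{1-1/m}$, the off-diagonal blocks, and the traceless lower blocks. The three projections are bounded for the spectral norm. If $b$ is a function of $(\tau,s,\|n\|)$, then $\mathbb E[b\Phi]$ is a multiple of $P$, and the symmetric operator $B\mapsto\mathbb E[b\langle\Phi,B\rangle\Phi]$ is scalar on each subspace. Hence
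$$\|\mathbb E[b\langle\Phi,B\rangle\Phi]\|\le C\|b\|_2\|B\|. \tag{6}$$

*Independence.* Deleting finitely many coordinates of $x$ changes $\xi$ by $O_P(1/(m\delta))$. Thus $\xi$ is asymptotically independent of $(s,n_1,n_2)$.

**Lemma A.1.** *W.h.p., for all $a\in\mathbb R^K$ and $R\in\mathcal H_0$,*
$$\|S(a)\|+\|F(a)\|\le C|a|_K, \tag{7}$$
$$|(u_k^HRu_k)_k|_K\le C\sqrt{(\log m)/m}\,\|R\|. \tag{8}$$
*Moreover, if the pairs $(b_k,x_k)$ are i.i.d. with $b_k$ real, then*
$$\mathbb E\|F(b)-\mathbb E[b_1\Phi_1]\|\le C\|b_1\|_8\,\eta\sqrt{\log m}. \tag{9}$$

*Proof.* Chevet's inequality and Gaussian concentration [19] give, w.h.p.,
$$\sup_{\|v\|=1}\Big(\sum_k|v^Hn_k|^4\Big)^{1/4}\le C(K^{1/4}+\sqrt m)\le CK^{1/4}.$$
Also $\sum|s_k|^4\le CK$ and $\min_k\|x_k\|^2\ge m/2$ w.h.p. Thus $K^{-1}\sum m^2|v^Hu_k|^4\le C$ for all unit $v$, and (7) follows by Cauchy–Schwarz.

The operator $K^{-1}\sum\Phi_k\otimes\Phi_k$ has bounded mean by (5), and its summands are positive with norm at most $m^2/K\le C$. By the matrix Chernoff inequality [20], its norm is at most $C\log m$ w.h.p. This gives (8), since $u_k^HRu_k=\langle\Phi_k,R\rangle/m$ and $\|R\|_F^2\le m\|R\|^2$.

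For independent centered Hermitian $Z_k$, one has [21]
$$\mathbb E\Big\|\sum Z_k\Big\|\le C\sqrt{\log m}\,\Big\|\sum\mathbb EZ_k^2\Big\|^{1/2}+C\log m\,\big(\mathbb E\max_k\|Z_k\|^2\big)^{1/2}.$$
As $\Phi^2=(m-2)\Phi+(m-1)I$, we have $\|\mathbb E[b_1^2\Phi_1^2]\|\le Cm\|b_1\|_4^2$. The two terms are therefore at most $C\|b_1\|_8\eta\sqrt{\log m}$ and $C\|b_1\|_8\eta^2K^{1/8}\log m$. Since $\eta K^{1/8}\le Cm^{-1/4}$, (9) follows. ∎

**Lemma A.2.** *One has $\|\mathbb E\Phi\|_F\le C/m$. Under (H2), uniformly for $|\mu|\le m^{-1/4}$,*
$$\big\|\eta^{-1}\mathbb E[h_m(\xi-\mu)\Phi]-\kappa\sqrt\alpha\,\mathbb Eh'(\xi_\infty)\,ee^H\big\|\to0 .$$

*Proof.* By symmetry it suffices to compute the entry $(1,1)$. Let $\Gamma=\|n\|^2$ and $\xi^y=\delta^{-1}\log(\tau(\Gamma+y)/m)$. We have
$$1+|s|^2/\Gamma\le\max(1,m/\Gamma)(1+|s|^2/m),\qquad\delta^{-1}\le\sqrt m .$$
Hence all exponential moments of $\xi-\xi^0$ stay bounded, and so do all moments of $\sup_{0\le y\le|s|^2}\Lambda(\xi^y-\mu)$. This justifies the limits below. Write
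$$\mathbb E[h_m(\xi-\mu)\Phi_{11}]=\mathbb E\Big[\Phi_{11}\int_0^{|s|^2}\frac{h_m'(\xi^y-\mu)}{\delta(\Gamma+y)}dy\Big]+\mathbb E[h_m(\xi^0-\mu)\Phi_{11}].$$
Since $\Phi_{11}\to|s|^2-1$, the first term times $m\delta$ tends to $(1+\kappa)\mathbb Eh'(\xi_\infty)$.

For the second term, averaging $\Phi_{11}=m|s|^2/(\Gamma+|s|^2)-1$ over $s$ gives
$$\mathbb E[\Phi_{11}\mid\tau,\Gamma]=\Big(\frac{m-2}\Gamma-1\Big)+\frac{r_m}m,\qquad r_m\to-\kappa\ \text{ in }L^2 .$$
The bracket is the logarithmic derivative of the density of $\Gamma$. It has mean zero, which proves the first claim. By integration by parts, its contribution is $-\mathbb E[h_m'(\xi^0-\mu)/(\delta\Gamma)]$. The contribution of $r_m$ is $o(1/m)$, because $\mathbb Eh(\xi_\infty)=0$. The second term times $m\delta$ thus tends to $-\mathbb Eh'(\xi_\infty)$. ∎

**Lemma A.3.** *Let $b_k=\beta_m(\xi_k)$, where $\beta_m$ converges locally uniformly to a continuous $\beta$ and all moments of $b_1$ stay bounded. Suppose $\varsigma^2=\mathbb E\beta(\xi_\infty)^2>0$, and set $W=(F(b)-\mathbb E[b_1\Phi_1])/(\varsigma\eta)$. For each real $t$, the spectrum of $W+tee^H$ converges in probability, in Hausdorff distance, to $[-2,2]$ if $|t|\le1$ and to $[-2,2]\cup\{t+1/t\}$ otherwise.*

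*Proof.* We use the spectrum universality theorem of [15]. Let $X$ be a deterministic Hermitian $m\times m$ matrix plus a sum $W$ of independent centered Hermitian matrices of norm at most $r$. Let $G$ be Gaussian with the same mean and covariance. With probability at least $1-me^{-y}$, their spectra are within Hausdorff distance
$$C\big(\sigma_*y^{1/2}+r^{1/3}\sigma^{2/3}y^{2/3}+ry\big),$$
where $\sigma^2=\|\mathbb EW^2\|$ and $\sigma_*^2=\sup_{\|v\|=\|v'\|=1}\mathbb E|v^HWv'|^2$.

Truncate $b_k$ at $m^{1/4}$. W.h.p. no sample is affected, and the mean changes by less than any power of $1/m$. Then $r\le Cm^{-1/4}$, $\sigma\le C$ and, by (5), $\sigma_*\le Cm^{-1/2}$. Taking $y=2\log m$ reduces the claim to the Gaussian model.

By symmetry, the centered Gaussian matrix has independent isotropic components in the three subspaces of $\mathcal H_0$. The variance along $P$ is $O(1/m)$. The variances per real coordinate in the other two are
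$$\frac{\mathbb E[b_1^2|\Phi_{12}|^2]}{m\varsigma^2}\qquad\text{and}\qquad\frac{\mathbb E[b_1^2|\Phi_{23}|^2]}{m\varsigma^2},$$
and both equal $(1+o(1))/m$. This matrix can therefore be coupled to a standard GUE matrix with error $o_P(1)$ in spectral norm. For a rank-one deformation of the GUE, the stated limit is classical [22]. ∎

## Appendix B. Proof of Theorem III.1

All solutions of (1) are proportional, by the usual geodesic convexity argument [23]. Indeed, they are the critical points of
$$K^{-1}\sum_k\Theta(\log z_k^HM^{-1}z_k)+\log\det M,\qquad\Theta'(y)=\psi(e^y).$$
Along $M_0^{1/2}e^{-tB}M_0^{1/2}$ this function is strictly convex, unless all $M_0^{-1/2}z_k$ are eigenvectors of $B$. For $K>m$ points in general position, that forces $B$ to be scalar. It therefore suffices to study one solution.

Fix an estimator satisfying (H2), and put $\gamma=m^{-1/4}$, $\iota=m^{-2/5}$ and $D=F(1)$. Below, $h_m(\xi-\mu)$ also denotes the vector with entries $h_m(\xi_k-\mu)$. W.h.p., $\max_k\Lambda(\xi_k)\le m^{1/20}$ and, by Lemmas A.2 and A.3,
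$$\|D\|+\|F(h_m(\xi))\|\le C\eta. \tag{10}$$
We also have
$$\sup_{|\mu|\le\gamma}\|F(h_m(\xi-\mu))-F(h_m(\xi))\|=o_P(\eta). \tag{11}$$
For the mean, this is Lemma A.2. For the centered part, write the difference as an integral of $F(h_m'(\xi-y))$ and use (9), which gives $O_P(\gamma\eta\sqrt{\log m})$.

**Step 1: locating a solution.** We look for $\widehat M=e^{\delta\mu}V$, where $V=(I+R)^{-1}$ and $R\in\mathcal H_0$. Set
$$d_k=1+u_k^HRu_k,\qquad y_k=\delta^{-1}\log d_k,$$
$$\hat h_k=h_m(\xi_k+y_k-\mu),\qquad a_k=(1+\epsilon\hat h_k)/d_k .$$
Equation (1) becomes $V=S(a)$. Since $\operatorname{Tr}V^{-1}S(a)=m(1+\epsilon K^{-1}\sum\hat h_k)$, it holds as soon as $V\propto S(a)$ and $\sum\hat h_k=0$.

Consider the set $\|R\|\le C_1\eta$, $|\mu|\le\gamma$. There the $y_k$ are bounded. By (8) and the envelope $\Lambda$, uniformly on this set,
$$|\hat h-h_m(\xi-\mu)|_K\le\iota\eta/\delta,\qquad|a-1-\epsilon\hat h|_K\le\iota\eta. \tag{12}$$
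At $\mu=\pm\gamma$, the sample mean of $h_m(\xi-\mu)$ is $\mp\gamma(\mathbb Eh'(\xi_\infty)+o_P(1))$. Since $\iota\eta/\delta=o(\gamma)$, the same holds for $\hat h$, uniformly in $R$. By monotonicity in $\mu$, $\bar a=1+o_P(1)$ uniformly on the set. By (7) and (10)–(12), $\|F(a)\|\le C_0\eta$ w.h.p., with $C_0$ independent of $C_1$.

For $C_1=2C_0$, the set is therefore mapped into itself by
$$R\mapsto\frac{mS(a)^{-1}}{\operatorname{Tr}S(a)^{-1}}-I,\qquad\mu\mapsto\text{the projection of }\mu+K^{-1}\sum\hat h_k\text{ onto }[-\gamma,\gamma].$$
Brouwer's theorem gives a fixed point. The signs at $\pm\gamma$ force $\sum\hat h_k=0$, so it solves (1). For Tyler's estimator, the same argument applies without $\mu$. We denote its solution by $V_0$, $R_0$, $d^0$.

At the solution, $S(\hat h)=F(\hat h)$. Hence (7) and (10)–(12) give $\|V-I-D\|\le C(\epsilon+\iota)\eta$, and so
$$\|R+D\|\le C(\epsilon+\iota)\eta. \tag{13}$$

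**Step 2: removing the estimated distances.** We show that
$$\|F(\hat h)-F(h_m(\xi))\|=o_P(\eta). \tag{14}$$
Let $y_k^0=-u_k^HDu_k/\delta=-\langle\Phi_k,D\rangle/(m\delta)$. By (10), $\max_k|y_k^0|\le L$ w.h.p. for some constant $L$. From (8), (13) and $|\log d_k-d_k+1|\le C\eta|d_k-1|$, we obtain
$$|y-y^0|_K\le C\iota\eta\sqrt{\log m}.$$
By (7) and $\max_k\Lambda(\xi_k)\le m^{1/20}$, replacing $y$ by $y^0$ changes $F(\hat h)$ by $o_P(\eta)$.

Next, $\|y_1^0\|_4\le C\eta$. Indeed, in $\langle\Phi_1,D\rangle=K^{-1}\sum_l\langle\Phi_1,\Phi_l\rangle$, the term $l=1$ contributes at most $m^2/K$. Given $\Phi_1$, the other terms are i.i.d., with mean $O(1)$ and $L^4$ norm $O(m)$. Write
$$h_m(\xi_k-\mu+y_k^0)-h_m(\xi_k-\mu)=h_m'(\xi_k)y_k^0+r_k .$$
W.h.p., $|r_k|\le|y_k^0|\Delta_k$ for all $k$, where
$$\Delta_k=\sup\big\{|h_m'(\xi_k+t)-h_m'(\xi_k)|:\ |t|\le\gamma+\min(|y_k^0|,L)\big\}\le C\Lambda(\xi_k).$$
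By (H1) and (H2), $\Delta_1\to0$ in probability, hence in $L^4$. Thus $|r|_K=o_P(\eta)$, and (7) disposes of $F(r)$.

In view of (11) and $1/(m\delta)\le C\eta$, it remains to prove that $\|U\|\to0$ in probability, where
$$U=\frac1{K^2}\sum_{k,l}h_m'(\xi_k)\langle\Phi_k,\Phi_l\rangle\Phi_k .$$
The diagonal terms sum to $(m^2-m)K^{-1}F(h_m'(\xi))$. This tends to zero by (9), symmetry, and
$$\mathbb E[h_m'(\xi)\Phi_{11}]\to\mathbb Eh'(\xi_\infty)\,\mathbb E(|s|^2-1)=0.$$

By the decoupling inequality [24], the expected norm of the sum over $k\ne l$ is at most a universal constant times the same quantity with $\Phi_l$ replaced by an independent copy $\Phi_l'$. With $D'=K^{-1}\sum\Phi'_l$, the decoupled sum is $F(b)-F(b')$, where
$$b_k=h_m'(\xi_k)\langle\Phi_k,D'\rangle,\qquad b_k'=K^{-1}h_m'(\xi_k)\langle\Phi_k,\Phi_k'\rangle .$$
Conditioning on $D'$ and using (5), (6) and (9), we get
$$\mathbb E\|F(b)\|\le C\,\mathbb E\|D'\|+C\eta\sqrt{\log m}\;\mathbb E\|D'\|_F\le C\eta\sqrt{\log m},$$
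because $\mathbb E\|D'\|_F\le C/m+m/\sqrt K$. Finally, $\mathbb E\|F(b')\|\le C\|b_1'\|_8\le Cm/K$. This proves (14).

**Step 3: comparison with Tyler's estimator.** Subtracting the two fixed-point equations gives
$$V-V_0=\epsilon F(\hat h)+\epsilon S\big(\hat h(1/d-1)\big)+S(1/d-1/d^0).$$
By (7) and (8), the second term has norm $O(\epsilon\iota\eta)$. The third has norm at most $C\sqrt{(\log m)/m}\,\|R-R_0\|=o(1)\|V-V_0\|$. With (10) and (14), we obtain, in spectral norm,
$$V=V_0+\epsilon F(h_m(\xi))+o_P(\epsilon\eta). \tag{15}$$

**Step 4: eigenvalues and filters.** Apply (15) to both estimators. Since $\|V_2-I\|\to0$, Lemma A.2 gives
$$V_2^{-1/2}V_1V_2^{-1/2}=I+\epsilon_*\varsigma\eta\,X,\qquad\|X-W-\theta ee^H\|=o_P(1),$$
where $W$ is the matrix of Lemma A.3 with $\beta=h_*$. As $\operatorname{Tr}W=0$, the $\ell_j$ differ uniformly by $o_P(1)$ from the eigenvalues of $X$. Lemma A.3 gives their limit set. Interlacing with $W$ shows that there is at most one outlier.

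The eigenvectors are obtained by varying the spike, an idea also used in [25]. For large fixed $t$, the top eigenvalue $\lambda$ of $X+(t-\theta)ee^H$ tends to $t+1/t$ and satisfies
$$e^H(\lambda-X)^{-1}e=1/(t-\theta).$$
The spectral measure of $X$ at $e$ has bounded support w.h.p., so these values determine its limit. Stieltjes inversion gives the density
$$\frac{\sqrt{4-x^2}}{2\pi(1+\theta^2-\theta x)}\quad\text{on }[-2,2],$$
together with an atom of mass $1-\theta^{-2}$ at $\theta+1/\theta$ when $|\theta|>1$.

Thus the outlying eigenvector has squared overlap $1-\theta^{-2}+o_P(1)$ with $e$. All other overlaps vanish uniformly, because the limit has no other atom. The filters are the images of these eigenvectors under $V_2^{-1/2}=I+o_P(1)$, which completes the proof. ∎

## Appendix C. Proof of Theorem III.2

We first locate the spectral edges. The argument uses the barrier method [26], [27], with a higher-order potential as in [28]. Related edge results for real kernel matrices appear in [29].

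Let $\mu_t$ be the Marchenko–Pastur limit of $K^{-1}\sum_{k\le tK}y_ky_k^T$ for standard Gaussian vectors in dimension $N\sim cK$. For $t>0$, its support has endpoints $(\sqrt t-\sqrt c)_+^2$ and $(\sqrt t+\sqrt c)^2$. For $\lambda$ above or below the support, $g=c\int(\lambda-x)^{-1}d\mu_t(x)$ is characterized by
$$\lambda=\frac cg+\frac t{1-g},\qquad g<1,\qquad tg^2<c(1-g)^2, \tag{16}$$
with $g>0$ above and $g<0$ below.

**Lemma C.1.** *Let $y_1,\dots,y_K$ be i.i.d. in $\mathbb R^N$, with $N/K\to c$ and $\mathbb Eyy^T=I$. Suppose that for every $p$, vector $b$ and matrix $B$,*
$$\|y^Tb\|_p\le C_p\|b\|,\qquad\|y^TBy-\operatorname{Tr}B\|_p\le C_pN^{3/4}\|B\| .$$
*Then the largest eigenvalue of $K^{-1}\sum y_ky_k^T$ tends to $(1+\sqrt c)^2$ in probability. If $c<1$, the smallest tends to $(1-\sqrt c)^2$.*

*Proof.* Let $\Sigma_k=K^{-1}\sum_{l\le k}y_ly_l^T$. The Marchenko–Pastur law holds whenever $\operatorname{Var}(y^TBy)=o(N^2)$ for bounded $B$ [30]. Using a finite grid of values of $k/K$ and the rank inequality, the spectral distribution of $\Sigma_k$ approaches $\mu_{k/K}$ uniformly in $k$. Only outliers remain to be excluded.

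Fix $g\ne0$ with $g<1$ and $g^2<c(1-g)^2$, and let $\pm$ denote its sign. For $\varepsilon>0$, put
$$\lambda_k=\frac cg+\frac kK\Big(\frac1{1-g}\pm\varepsilon\Big),\qquad G_k=\pm(\lambda_k-\Sigma_k)^{-1},\qquad M_j(k)=\frac{\operatorname{Tr}G_k^j}K .$$
By (16), $\lambda_k$ stays at a distance at least $d_0>0$ from the support of $\mu_{k/K}$. For small $\varepsilon'$ and large $L$, call $k$ *regular* if
$$G_k\succ0,\qquad M_{16}\le L,\qquad M_1\le|g|+\varepsilon',\qquad M_2\le1+c/d_0^2 .$$
W.h.p., for all $k$, the first two conditions imply the last two. Indeed, eigenvalues of $G_k$ above a level $H$ contribute at most $LH^{j-16}$ to $M_j$, and the Marchenko–Pastur law controls the others.

Let $k$ be regular, so that $\|G_k\|\le(LK)^{1/16}$. The matrix $G'=\pm(\lambda_{k+1}-\Sigma_k)^{-1}$ has the eigenvalues of $G_k$ up to factors $1+o(1)$, and
$$\operatorname{Tr}G'^{16}-\operatorname{Tr}G_k^{16}=-16\Big(\frac{\pm1}{1-g}+\varepsilon+o(1)\Big)M_{17}. \tag{17}$$

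Put $q_j=y_{k+1}^TG'^jy_{k+1}/K$. By the second hypothesis, the event $\Omega_k=\{q_1\le|g|+2\varepsilon'\}$ has conditional probability at least $1-K^{-2}$. On this event, $G_{k+1}\succ0$ and
$$\det(G_{k+1}^{-1}-x)=\det(G'^{-1}-x)\Big(1\mp\sum_{j\ge0}q_{j+1}x^j\Big)$$
for small $x$. Comparing the coefficients of $x^{16}$ in the logarithms gives, for $\varepsilon'$ small enough,
$$\operatorname{Tr}G_{k+1}^{16}-\operatorname{Tr}G'^{16}\le16\Big(\frac{\pm1}{1-g}+\frac\varepsilon2\Big)q_{17}+C\sum\prod_{i=1}^lq_{j_i+1}. \tag{18}$$
The sum runs over $l\ge2$ and $j_i\ge1$ with $\sum j_i=16$.

The first hypothesis gives $\|q_j\|_p\le C_pM_j$, conditionally on the past. The conditional mean of $q_{17}1_{\Omega_k}$ is therefore $(1+o(1))M_{17}$, and the terms in $M_{17}$ from (17) and (18) have a negative sum. By Hölder's inequality and the log-convexity of $j\mapsto M_j$, each product in (18) has conditional mean at most
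$$CM_2^{l-1}M_{18-l}\le C(1+M_{16}).$$
Consequently, with $C$ independent of $L$,
$$\mathbb E\big[(1+M_{16}(k+1))1_{\Omega_k}\mid y_1,\dots,y_k\big]\le(1+C/K)(1+M_{16}(k)).$$

Stop the process $(1+C/K)^{-k}(1+M_{16}(k))$ at the first irregular index, and set it to zero if some $\Omega_k$ fails. It is a nonnegative supermartingale with bounded initial value. By the maximal inequality, $G_K\succ0$ with probability at least $1-C/L-o(1)$. Let $L\to\infty$, then $\varepsilon\to0$ and $g\to\sqrt c/(\sqrt c\pm1)$. The barrier $\lambda_K$ tends to $(1\pm\sqrt c)^2$. ∎

**Step 1: removing the whitening.** The operator $\mathcal L$ does not depend on the textures, and changing $A$ only conjugates it. We thus take $\tau=1$, $A=I$ and $T=V_0$. If $\Pi$ is the projection onto $\mathcal H_0$, then
$$\widehat\Phi_k=\big(\Pi(V_0^{-1/2}\Phi_kV_0^{-1/2})+R_0\big)/d_k^0 .$$
Here $\|V_0-I\|$ and $\max_k|d_k^0-1|$ are $O_P(\eta)$, and $\|R_0+D\|_F\to0$ by (13). With the bound $C\log m$ from the proof of (8), it follows that the matrices with columns $\widehat\Phi_k/\sqrt K$ and $(\Phi_k-D)/\sqrt K$ differ by $o_P(1)$ in operator norm.

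Let $\omega=(0,n^T)^T/\|n\|$, and define $\zeta=|s|^2-1$ and
$$O=\sqrt{m-1}\,(\bar s\,\omega e^H+s\,e\omega^H),\qquad\Psi=\sqrt{m(m-1)}\Big(\omega\omega^H-\frac{I-ee^H}{m-1}\Big).$$
Uniformly in $k$, the three components of $\Phi_k$ are $(\zeta_k+o_P(1))P$, $(1+o_P(1))O_k$ and $(1+o_P(1))\Psi_k$.

The vector $y=(1,O+\Psi)\in\mathbb R\times P^\perp$ satisfies the hypotheses of Lemma C.1. Its second moment is the identity, and its linear forms are bounded as in (5). In $y^TBy$, the terms involving $1$ or $O$ are at most $Cm^{3/2}(1+|s|^2)\|B\|$. The remaining term is a $Cm^2\|B\|$-Lipschitz function of $\omega$, so concentration on the sphere bounds its fluctuation by $C_pm^{3/2}\|B\|$ in $L^p$.

Let $\mathcal C$ be the centered sample covariance of the $\zeta_kP+O_k+\Psi_k$. Lemma C.1 bounds the uncentered one, so the approximations above give $\|\mathcal L-\mathcal C\|\to0$ in probability.

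The compression $\mathcal C_\perp$ of $\mathcal C$ to $P^\perp$ is a Schur complement of $K^{-1}\sum y_ky_k^T$. Its eigenvalues thus lie between the extreme eigenvalues of that matrix. The same holds for its further compression $\mathcal C_\Psi$ to the lower block, whose spectral distribution tends to $\mu_1$ by interlacing.

**Step 2: an approximate eigenmatrix.** Fix $\lambda>(1+\sqrt c)^2$, or $\lambda<(1-\sqrt c)^2$ if $c<1$. Let $g$ be given by (16) with $t=1$. With $\bar\Psi=K^{-1}\sum\Psi_k$, set
$$Z=\frac1K\sum_k\zeta_k(\Psi_k-\bar\Psi),\qquad N_\lambda=(\lambda-\mathcal C_\Psi)^{-1}Z,\qquad B_\lambda=P+N_\lambda .$$
The $\zeta_k$ are centered, have variance $1+\kappa$ and are independent of the $\Psi_k$. W.h.p., the linear map $(\zeta_k)\mapsto N_\lambda$ has norm at most $C/\sqrt K$. In particular, $\|N_\lambda\|_F=O_P(1)$. Symmetrization, Hoeffding's inequality and a net of the unit sphere give
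$$\|N_\lambda\|=O_P\big(\sqrt{m/K}\;\mathbb E\max_k|\zeta_k|\big)=o_P(1). \tag{19}$$

We now compute the three components of $(\lambda-\mathcal C)B_\lambda$.

- The lower block vanishes by construction.
- The off-diagonal block is $-K^{-1}\sum b_kO_k$, where $b_k=\zeta_k-\bar\zeta+\langle\Psi_k-\bar\Psi,N_\lambda\rangle$. Given all the $s_k$ and $\Psi_k$, the $O_k$ are independent and centered, because the phases of the $\omega_k$ are uniform. The conditional mean square of its Frobenius norm is at most $2mK^{-1}|b|_K^2\max_k|s_k|^2=o_P(1)$.
- The coefficient of $P$ is $\lambda-(1+\kappa)-\langle Z,N_\lambda\rangle+o_P(1)$. The inner product is a quadratic form in $(\zeta_k)$, whose matrix has norm $O(1/K)$ and trace
$$K^{-1}\operatorname{Tr}\mathcal C_\Psi(\lambda-\mathcal C_\Psi)^{-1}\to\lambda g-c=g/(1-g).$$
Its conditional variance is $O(1/K)$, so it tends to $(1+\kappa)g/(1-g)$.

Therefore, in Frobenius norm,
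$$(\lambda-\mathcal C)B_\lambda=\chi(\lambda)P+o_P(1),\qquad\chi(\lambda)=\frac cg-\frac\kappa{1-g}. \tag{20}$$

**Step 3: conclusion.** Let $\widehat\chi(\lambda)$ be the Schur complement of the block $\lambda-\mathcal C_\perp$ in $\lambda-\mathcal C$. Above and below the spectrum of $\mathcal C_\perp$, it increases with slope at least one, and its zeros are the eigenvalues of $\mathcal C$. Since $(\lambda-\mathcal C_\perp)^{-1}$ is bounded w.h.p., (20) implies $\widehat\chi(\lambda)\to\chi(\lambda)$.

The function $\chi$ vanishes exactly when $g/(1-g)=c/\kappa$. As $\kappa\ge-1$, this is compatible with (16) exactly when $\kappa^2>c$. The zero is then $\lambda_*$, and it lies on the side given by the sign of $\kappa$. Monotonicity and the Marchenko–Pastur law prove statements 1 and 2.

When $\kappa^2>c$, the outlier is simple and separated from the rest of the spectrum. By (20) and $\|\mathcal L-\mathcal C\|\to0$, a multiple of $\widehat B$ is within $o_P(1)$ of $B_{\lambda_*}$ in Frobenius norm. By (19), this multiple tends to $ee^H$ in spectral norm. Its dominant unit eigenvector thus satisfies $|v^He|\to1$. Since $\|T-I\|\to0$, statement 3 follows. ∎

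## References

[1] G. Drašković and F. Pascal, "New insights into the statistical properties of M-estimators," *IEEE Trans. Signal Process.*, 2018; arXiv:1710.09945.

[2] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Ann. Statist.*, 1976.

[3] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, 1987.

[4] D. E. Tyler, F. Critchley, L. Dümbgen and H. Oja, "Invariant co-ordinate selection," *J. R. Stat. Soc. B*, 2009.

[5] J.-F. Cardoso, "Source separation using higher order moments," *ICASSP*, 1989.

[6] E. Ollila, H. Oja and V. Koivunen, "Complex-valued ICA based on a pair of generalized covariance matrices," *Comput. Statist. Data Anal.*, 2008.

[7] T. Zhang, X. Cheng and A. Singer, "Marčenko–Pastur law for Tyler's M-estimator," *J. Multivariate Anal.*, 2016.

[8] E. Romanov, G. Kur and B. Nadler, "Tyler's and Maronna's M-estimators: non-asymptotic concentration results," arXiv:2206.10167.

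[9] S. Hopkins, T. Schramm, J. Shi and D. Steurer, "Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors," *STOC*, 2016.

[10] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv, 2021.

[11] D. Davis, M. Díaz and K. Wang, "Clustering a mixture of Gaussians with unknown covariance," arXiv, 2021.

[12] A. Auddy and M. Yuan, "Large dimensional independent component analysis: statistical optimality and computational tractability," arXiv, 2023.

[13] M. Feldman and D. Donoho, "Sharp recovery thresholds of tensor PCA spectral algorithms," *NeurIPS*, 2023.

[14] J. Baik, G. Ben Arous and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, 2005.

[15] T. Brailovskaya and R. van Handel, "Universality and sharp matrix concentration inequalities," *Geom. Funct. Anal.*, 2024.

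[16] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra, "Optimality and sub-optimality of PCA I: spiked random matrix models," *Ann. Statist.*, 2018.

[17] J.-F. Cardoso and A. Souloumiac, "Blind beamforming for non-Gaussian signals," *IEE Proc. F*, 1993.

[18] C. Franks and A. Moitra, "Rigorous guarantees for Tyler's M-estimator via quantum expansion," *COLT*, 2020.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[21] J. A. Tropp, "The expected norm of a sum of independent random matrices: an elementary approach," *High Dimensional Probability VII*, 2016.

[22] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Adv. Math.*, 2011.

[23] A. Wiesel, "Geodesic convexity and covariance estimation," *IEEE Trans. Signal Process.*, 2012.

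[24] V. H. de la Peña, "Decoupling and Khintchine's inequalities for U-statistics," *Ann. Probab.*, 1992.

[25] A. S. Bandeira, G. Cipolloni, D. Schröder and R. van Handel, "Matrix concentration inequalities and free probability II," arXiv, 2024.

[26] J. Batson, D. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[27] D. Chafaï and K. Tikhomirov, "On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence," *Probab. Theory Related Fields*, 2018.

[28] Y. T. Lee and H. Sun, "Constructing linear-sized spectral sparsification in almost-linear time," *FOCS*, 2015.

[29] D. Kogan, S. Nandy and J. Huang, "Extremal eigenvalues of random kernel matrices with polynomial scaling," arXiv, 2024.

[30] Z. Bai and W. Zhou, "Large sample covariance matrices without independence structures in columns," *Statist. Sinica*, 2008.
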